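# CHARACTERIZING RECTIFIABLE PRIORS WITH LOCAL DENOISER RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A denoiser's response to a Gaussian probe gives an inexpensive approximate draw from the denoising conditional. Its covariance is correct exactly when the denoiser Jacobian $J$ is an orthogonal projection, which is nearly true at small noise for data on a smooth manifold. We prove a converse for the exact Bayes denoiser of an arbitrary probability distribution on $\mathbb R^d$. At almost every signal, three conditions are equivalent: the prior is rectifiable there, meaning that it has a density on a countable union of $C^1$ manifolds; the residual $J-J^2$ is square-integrable over logarithmic noise levels near zero; and the deviation of the scalar divergence $\operatorname{tr}J$ from some constant is square-integrable in the same sense. Errors are truncated at one and averaged over the noise. The constant is then the manifold dimension, and the response approximates the whole conditional law with square-integrable rescaled $W_1$ error. No density, doubling, support, or moment assumption is imposed. At finite noise, we bound the mean squared $W_2$ error of the response by the fluctuation of the divergence, with a constant depending only on $d$.

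## 1 INTRODUCTION

Split-Gibbs posterior samplers repeatedly draw a clean signal given a noisy one. A Gaussian approximation makes this draw cheap (Zhang et al., 2023). Anonymous (2026) obtains its noise from the denoiser's response to a random probe and supplies the missing covariance from an offline table. In normalized units the missing covariance is $J-J^2$. That work proves conditional exactness for certain Gaussian priors, and its image experiments do not separate the full update from the update with no table.

For which priors is the residual negligible? The manifold hypothesis suggests a sufficient condition. Near a smooth manifold, a denoiser acts like the projection onto it, so $J\approx J^2$. This reasoning is also used in reverse: a projection-like Jacobian is read as evidence of a manifold, and its trace as the dimension. The reverse inference concerns distributions about which nothing is known in advance, so it needs a theorem without regularity assumptions.

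We prove such a theorem for the exact Bayes denoiser. Up to a null set, the truncated residual is square-integrable over small logarithmic noise levels precisely on the rectifiable part of the prior (Theorem 2). One number per noisy input already carries this information. If the divergence approaches a constant in the same square-integrable sense, that constant is an integer, and the corresponding part of the prior has a density on manifolds of that dimension. Square-integrable covariance error also implies square-integrable error for the entire conditional law.

The starting point is a pair of identities that express the failure of $J$ to be a constant projection through derivatives of its trace (Proposition 1). They also give an error bound at every finite noise level, with a dimension-dependent constant (Theorem 1). The passage between distances to planes and rectifiability is due to Tolsa (2015) and Azzam et al. (2020). Our contribution is to recover those distances, and the doubling property that their use requires, from the divergence alone, and to bound the denoiser errors on every rectifiable prior.

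## 2 BACKGROUND

Let $p$ be a Borel probability measure on $\mathbb R^d$. For $X\sim p$ and an independent Brownian motion $\xi$, put $U_\eta=X+\xi_{\eta^2}$, with density $p_\eta$. The Bayes denoiser is $m_\eta(u)=\mathbb E[X\mid U_\eta=u]$. Its Jacobian satisfies (Efron, 2011)

$$J_\eta(u)=I+\eta^2\nabla^2\log p_\eta(u)=\eta^{-2}\operatorname{Cov}(X\mid U_\eta=u).\tag{1}$$

Throughout, $e\sim\mathcal N(0,I)$, tensor norms are Frobenius norms, and $\mathcal H^k$ is Hausdorff measure.

**Rectifiable priors.** A measure is *$k$-rectifiable* if it is carried by countably many $k$-dimensional $C^1$ submanifolds and is absolutely continuous with respect to $\mathcal H^k$. Let $\mathcal R_k$ be the largest set, up to $p$-null sets, on which $p$ is $k$-rectifiable, and let $\mathcal R=\bigcup_{k=0}^d\mathcal R_k$. Thus $\mathcal R_0$ consists of the atoms, and $\mathcal R_d$ carries the part with a Lebesgue density.

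We use two standard facts (Mattila, 1995). At $p$-almost every $x$, $\liminf_{r\to0}r^{-d}p(B(x,r))>0$. At almost every $x\in\mathcal R_k$, the measures $r^{-k}p(x+r\,\cdot)$ converge to a positive multiple of $\mathcal H^k$ on a linear subspace.

**Distances to planes.** A *flat measure* is a nonnegative multiple of $\mathcal H^k$ on an affine $k$-plane. For a signed measure $\omega$, let $\|\omega\|_B$ be the supremum of $|\omega(\phi)|$ over 1-Lipschitz functions supported in the ball $B$. Define

$$\alpha^k_p(x,r)=\frac{\inf_{\sigma\text{ flat}}\|p-\sigma\|_{B(x,r)}}{r\,p(B(x,r))}.$$

We rely on two published results.

- **(ATT)** (Azzam et al., 2020, Theorem I.) Let $1\le k\le d$. Suppose that every $x$ in a Borel set $E$ satisfies $\int_0^1\alpha_p^k(x,r)^2\,dr/r<\infty$ and $\limsup_{r\to0}p(B(x,2r))/p(B(x,r))<\infty$. Then $p|_E$ is $k$-rectifiable.
- **(T)** (Tolsa, 2015, Lemma 2.1.) If $\Gamma$ is a $k$-dimensional Lipschitz graph, $1\le k<d$, then $\int_0^1[r^{-k}p(B(x,r))\,\alpha_p^k(x,r)]^2\,dr/r<\infty$ for $\mathcal H^k$-almost every $x\in\Gamma$.

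The doubling condition in (ATT) cannot be removed (Azzam et al., 2020, Theorem II).

**Denoiser geometry and related characterizations.** Learned denoiser Jacobians have been observed to resemble projections (Mohan et al., 2020). Diffusion models yield intrinsic-dimension estimators (Stanczuk et al., 2024; Kamkari et al., 2024), and Leung et al. (2025) prove consistency of the latter on separated unions of smooth manifolds. Brosse & Dalalyan (2026) derive tangent-cone expansions of the score and its Jacobian. These analyses start from geometric hypotheses on the data. Wu & Verdú (2011) study the small-noise limit of the population-averaged normalized denoising error for general scalar priors.

In geometric measure theory, the existence of a positive finite density forces integer dimension (Marstrand, 1964) and rectifiability (Preiss, 1987; see also Pigati, 2026). Tolsa & Toro (2015) and Azzam & Tolsa (2015) give square-function criteria under density bounds. Dąbrowski (2021) avoids such bounds by using a $W_2$ distance from the whole local measure to the best plane. Our criterion uses one scalar output of the denoiser, with no density bounds and no plane fitting.

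## 3 METHOD

### 3.1 THE RAW RESPONSE AND ITS RESIDUAL

With an exact directional derivative and no residual table, the update of Anonymous (2026) is

$$x'=m_\eta(u)+\eta J_\eta(u)e.$$

We track its residual, the denoiser divergence, and its rescaled Wasserstein error:

$$\Phi_\eta=J_\eta-J_\eta^2,\qquad f_\eta=\operatorname{tr}J_\eta,$$

$$\mathrm{err}_{q,\eta}(u)=\eta^{-1}W_q\big(\operatorname{Law}(X\mid U_\eta=u),\ \mathcal N(m_\eta(u),\eta^2J_\eta(u)^2)\big).$$

The first two can be measured from responses, since $f=\mathbb E\langle e,Je\rangle$ (Ramani et al., 2008) and $\|\Phi\|^2=\mathbb E|J(e-Je)|^2$. The third is the quantity a sampler needs to be small.

### 3.2 COMPARING NOISE LEVELS

At a fixed level $\eta$, draw $\eta'$ uniformly from $(0,2\eta)$, independently of $X$ and $e$. The fluctuation of the divergence around a fixed signal is

$$\mathcal V(\eta)=\big(\mathbb E\operatorname{Var}[\,f_{\eta'}(X+\eta'e)\mid X\,]\big)^{1/2}.$$

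To accumulate a scalar error $G_\eta(u)$ over all small levels, define

$$\mathcal S[G](x)=\int_0^1\mathbb E\big[G_\eta(x+\eta e)^2\wedge1\big]\,\frac{d\eta}{\eta}.\tag{2}$$

## 4 WHAT THE DIVERGENCE CONTROLS

All statements use the exact Bayes denoiser. Appendix A contains the proofs. Write

$$a=\frac{m_\eta(u)-u}{\eta},\qquad \bar\nabla=\eta\nabla_u,\qquad\bar\Delta=\eta^2\Delta_u,\qquad \mathsf D=-\tfrac12\eta\,\partial_\eta+a\cdot\bar\nabla .$$

**Proposition 1 (Divergence identities).** *Set $g=\mathsf Df+\frac12\bar\Delta f$ and $h=\operatorname{tr}[(I-2J)\bar\nabla^2f]$. For every prior,*

$$2\operatorname{tr}[J(I-J)^2]=g+\mathsf Dg+\tfrac12h,\qquad 2\|\bar\nabla J\|^2=h-\bar\Delta g.\tag{3}$$

Both left sides are sums of nonnegative terms, and both right sides are linear in derivatives of $f$. A divergence that is constant in input and noise level therefore forces $J$ to be a constant projection.

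**Theorem 1 (Finite-noise bound).** *There is $C_d<\infty$, depending only on $d$, such that for every prior and every $\eta>0$,*

$$\mathbb E\,[\mathrm{err}_{2,\eta}(U_\eta)^2]\le C_d\,\mathcal V(\eta).$$

For the compensated split-Gibbs target of Wang et al. (2026), the input to the prior update has law $p_\eta$ after averaging over the measurement. Theorem 1 thus bounds the measurement-averaged error of one prior update started from that target.

**Theorem 2 (Characterization of rectifiability).** *Let $p$ be any Borel probability measure on $\mathbb R^d$. For $p$-almost every $x$, the following are equivalent:*

- *(a) $x\in\mathcal R$;*
- *(b) $\mathcal S[\,\|\Phi\|\,](x)<\infty$;*
- *(c) $\mathcal S[f-\kappa](x)<\infty$ for some real $\kappa$, which may depend on $x$.*

*When they hold, $\kappa$ is the integer for which $x\in\mathcal R_\kappa$, and $\mathcal S[\mathrm{err}_1](x)<\infty$. Conditions (b) and (c) are almost surely unchanged if the expectation in (2) is replaced by evaluation along the single path $x+\xi_{\eta^2}$.*

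The main difficulty is that $x$ may lie in a very light part of the prior, so that distant mass dominates the denoiser near $x$. We show that distant mass cannot take over abruptly without creating a definite amount of excess divergence. Nor can it take over gradually: by (3), a slope in the density would then continue forever. These two facts give doubling and flatness. A linearization at planes then shows that the distances $\alpha_p^k$ are square-integrable.

## 5 EXAMPLES

### 5.1 PRIORS ON EACH SIDE OF THE CRITERION

The equivalent conditions hold almost everywhere for discrete priors, Bernoulli–Laplace priors, and arbitrary densities on matrices of fixed rank. They also hold for countable mixtures of these. The manifolds may intersect, accumulate, and have different dimensions.

The conditions fail almost everywhere for the Cantor distribution and for every other singular, atomless measure on a line. This includes measures of Hausdorff dimension one. Lying on a manifold and having its dimension is therefore insufficient, because the divergence also detects whether a density exists.

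### 5.2 CASES THAT DELIMIT THE CLAIM

One noise level is not enough. The Gaussian example of Anonymous (2026), with Jacobian eigenvalues $t$ and $1-t$ at a chosen level, has $f\equiv1$ and $\Phi=t(1-t)I$ there. This is why $\mathcal V$ varies the level as well as the noise.

Signed population averages also lose information. Equation (5) below gives the known identity $\mathbb E\Phi_\eta(U_\eta)=-\frac12\eta\,\partial_\eta\mathbb EJ_\eta(U_\eta)$. Since $0\preceq\mathbb EJ_\eta\preceq I$, an unclipped population residual table has bounded signed integrals in $d\eta/\eta$ for every prior, including fractal ones.

## 6 DISCUSSION

For the exact Bayes denoiser, a square-integrable residual, a divergence with square-integrable deviations, and the rectifiable form of the manifold hypothesis are the same property. This identifies the priors for which the residual correction of a local-response update is negligible at small noise in the sense of (2).

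Theorem 2 concerns arbitrarily small noise, so no finite range of levels decides it. The constant in Theorem 1 grows with dimension, and we do not claim a numerically useful bound for images. Neither theorem covers learned-denoiser error, a finite probe step, or the stationary law of repeated approximate sweeps.

## REFERENCES

W. K. Allard. On the first variation of a varifold. *Annals of Mathematics*, 1972.

Anonymous. Diffusion posterior sampling with local denoiser responses. Manuscript under review, 2026.

J. Azzam and X. Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part II. *Geometric and Functional Analysis*, 2015.

J. Azzam, X. Tolsa, and T. Toro. Characterization of rectifiable measures in terms of $\alpha$-numbers. *Transactions of the AMS*, 2020. arXiv:1808.07661.

N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.

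D. Dąbrowski. Sufficient condition for rectifiability involving Wasserstein distance $W_2$. *Journal of Geometric Analysis*, 2021.

B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 2011.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.

R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 2020.

H. Kamkari, B. L. Ross, R. Hosseinzadeh, J. C. Cresswell, and G. Loaiza-Ganem. A geometric view of data complexity: Efficient local intrinsic dimension estimation with diffusion models. In *NeurIPS*, 2024.

K. K. Leung, R. Hosseinzadeh, and G. Loaiza-Ganem. On convolutions, intrinsic dimension, and diffusion models. *Transactions on Machine Learning Research*, 2025.

J. M. Marstrand. The $(\varphi,s)$ regular subsets of $n$-space. *Transactions of the AMS*, 1964.

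P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

S. Mohan, Z. Kadkhodaie, E. P. Simoncelli, and C. Fernandez-Granda. Robust and interpretable blind image denoising via bias-free convolutional neural networks. In *ICLR*, 2020.

A. Pigati. Gaussian rigidity and width of measures, with an application to Preiss's theorem. arXiv:2610.20385, 2026.

D. Preiss. Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Annals of Mathematics*, 1987.

S. Ramani, T. Blu, and M. Unser. Monte-Carlo SURE: A black-box optimization of regularization parameters for general denoising algorithms. *IEEE Transactions on Image Processing*, 2008.

J. Stanczuk, G. Batzolis, T. Deveney, and C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. In *ICML*, 2024.

X. Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part I. *Calculus of Variations and PDE*, 2015. arXiv:1501.01569.

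X. Tolsa and T. Toro. Rectifiability via a square function and Preiss' theorem. *International Mathematics Research Notices*, 2015.

W. Wang, J. Weare, and A. R. Dinner. Composing diffusion priors with explicit physical context via generative Gibbs sampling. arXiv:2605.10642, 2026.

Y. Wu and S. Verdú. MMSE dimension. *IEEE Transactions on Information Theory*, 2011.

M. Zhang, A. Hawkins-Hooker, B. Paige, and D. Barber. Moment matching denoising Gibbs sampling. In *NeurIPS*, 2023.

## A DERIVATIONS AND PROOFS

Write $B_R=B(0,R)$. For a linear subspace $L$, $P$ is the projection onto $L$ and $Q=I-P$. Constants may depend on $d$ and may change from line to line.

### A.1 The divergence identities

*Proof of Proposition 1.* The heat equation gives $\eta\,\partial_\eta\log p_\eta=\eta^2(\Delta\log p_\eta+|\nabla\log p_\eta|^2)$. Taking two derivatives in $u$ and using (1),

$$\eta\,\partial_\eta J=2(J-I)+\bar\nabla^2f+2(J-I)^2+2a\cdot\bar\nabla J.$$

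Since $J$ is a Hessian, $\bar\Delta J=\bar\nabla^2f$. Hence

$$\mathsf DJ=\Phi-\tfrac12\bar\nabla^2f=\Phi-\tfrac12\bar\Delta J.\tag{4}$$

Taking traces shows that $g=\operatorname{tr}\Phi=\operatorname{tr}(J-J^2)$. Differentiating this expression gives

$$\mathsf Dg=\operatorname{tr}[(I-2J)\Phi]-\tfrac12h,\qquad\bar\Delta g=h-2\|\bar\nabla J\|^2 .$$

Adding $g$ to the first equation yields (3). ∎

The computation applies to any nonzero measure whose Gaussian convolutions are finite on an interval of levels. Suppose its divergence is constant on an open set of pairs $(u,\eta)$. By (3), at a fixed level $J$ is locally a constant projection $P$. The conditional law then has a quadratic log-Laplace transform, so it is Gaussian with covariance $\eta^2P$. Dividing by the Gaussian likelihood shows that the measure is

$$c\,e^{v\cdot y}\,\mathcal H^k|_{q+L}(dy),\qquad v\in L,\quad q\perp L,\quad k=\dim L.$$

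We call this an *exponential plane*. Its Jacobian is $P$ at every input and level.

### A.2 The finite-noise bound

*Proof of Theorem 1.* We use stochastic localization (Eldan, 2013) and the martingale coupling of Eldan et al. (2020). Set $\eta_s=\eta e^{-s/2}$ and evaluate all fields at $(U_{\eta_s},\eta_s)$. The reverse process satisfies $dU=\eta_s(a\,ds+dW_s)$, with $W$ a Brownian motion independent of $U_\eta$. Its space-time generator is $\mathsf D+\frac12\bar\Delta$. Thus, by (4),

$$dm_s=\eta_sJ_s\,dW_s,\qquad dJ_s=\Phi_s\,ds+\bar\nabla J_s\cdot dW_s.\tag{5}$$

Since $\mathbb E|X-m_s|^2\le d\eta_s^2$, we have $X=m_0+\eta\int_0^\infty e^{-s/2}J_s\,dW_s$. Couple this with the response to the standard Gaussian probe $\int_0^\infty e^{-s/2}dW_s$. Itô's isometry and Cauchy–Schwarz give

$$\mathbb E\,\mathrm{err}_{2,\eta}^2\le\int_0^\infty e^{-s}\,\mathbb E\|J_s-J_0\|^2ds\le2\int_0^\infty(1+s)e^{-s}\,\mathbb E\big[\|\Phi_s\|^2+\|\bar\nabla J_s\|^2\big]ds.$$

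Fix a smooth $\chi\ge0$ on $(0,\infty)$ with $\chi(t)=t$ for $t\le1$ and $\chi(t)=0$ for $t\ge3/2$. Since $\|\Phi\|^2\le f\operatorname{tr}[J(I-J)^2]$, the last expression is at most

$$C\int_0^{2\eta}\chi(\eta'/\eta)\ \mathbb E\big[f\operatorname{tr}[J(I-J)^2]+\|\bar\nabla J\|^2\big](U_{\eta'},\eta')\ \frac{d\eta'}{\eta'}.\tag{6}$$

For fixed $x$, let $\mathcal A$ be the algebra of polynomials in $(u-x)/\eta'$ and in the conditional moments of $(X-u)/\eta'$ given $U_{\eta'}=u$. It is closed under $\bar\nabla$ and $\eta'\partial_{\eta'}$. It contains $a$, $J$, and these derivatives of $\log\mathcal N(u;x,\eta'^2I)$. At $(x,u)=(X,U_{\eta'})$, conditional Jensen bounds every moment of an element of $\mathcal A$ by Gaussian moments, uniformly in $p$ and $\eta'$.

Let $\kappa(x)$ be the conditional mean in the definition of $\mathcal V$. By (3), the bracket in (6) is a finite sum of derivatives of $f-\kappa(x)$ of positive order, with coefficients in $\mathcal A$. Condition on $X=x$ and integrate by parts in $u$ and $\log\eta'$ until no derivative falls on $f-\kappa(x)$. The moment bounds justify this. The averaged boundary terms at $\eta'=0$ vanish because $|(t\partial_t)^j\chi(t)|\le C_jt$. Hence (6) is at most a finite sum of terms

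$$C\int_0^{2\eta}\mathbb E\big[\,|f-\kappa(X)|\,|\Psi|\,\big]\frac{d\eta'}{\eta},\qquad\Psi\in\mathcal A,$$

where the polynomials $\Psi$ do not depend on $p$ or $\eta$. Cauchy–Schwarz completes the proof. ∎

### A.3 Rescaled priors and distant mass

Define

$$F_\eta=\operatorname{dist}(f_\eta,\{0,\dots,d\})^2\wedge1,\qquad Z(u,r)=(2\pi r^2)^{d/2}p_r(u),\qquad\nu_{u,r}=\frac{p(u+r\,\cdot)}{Z(u,r)}.$$

For a measure $\nu$, put

$$\Lambda_\nu(\theta,\beta)=\int e^{\theta\cdot y-\beta|y|^2/2}\,\nu(dy),$$

and let $\pi_{\theta,\beta}$ be the corresponding tilted probability measure. For $\nu=\nu_{u,r}$, we have $\Lambda_\nu(0,1)=1$, and $\pi_{\theta,\beta}$ is the rescaled conditional law at input $u+r\theta/\beta$ and level $r/\sqrt\beta$. We regard $J=\beta\operatorname{Cov}\pi_{\theta,\beta}$, $f$, and $F$ as functions of $(\theta,\beta)$. Set

$$M(u,r)=\int|y|^2d\pi_{0,1}=f+|a|^2=r\,\partial_r\log Z(u,r),\qquad\mathcal D(u,r)=\int_{1/4}^{2}\int_{|\theta|\le1}\Lambda_\nu F\,d\theta\,d\beta .$$

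At almost every $x$, $Z(x,r)\ge c(x)r^d$ for small $r$. Therefore

$$\liminf_{r\to0}M(x,r)\le d.\tag{7}$$

If $M(u_n,r_n)$ is bounded, the measures $\pi_{0,1}$ are tight. Along a subsequence, $\nu_n=\nu_{u_n,r_n}$ then converges vaguely to a nonzero measure $\nu$, and $\Lambda_{\nu_n}\to\Lambda_\nu$ with all derivatives on $\{\beta>1\}$. Convergence for smaller $\beta$ can fail through mass escaping to infinity. The next lemma excludes this.

**Lemma 1.** *Suppose $M(u_n,r_n)\le M_0$ and $\mathcal D(u_n,r_n)\to0$. Every subsequential limit $\nu$ is an exponential plane, and along that subsequence $\Lambda_{\nu_n}\to\Lambda_\nu$ with all derivatives, locally uniformly on $\{\beta>1/4\}$.*

*Proof.* The limit has $F=0$ on $\{|\theta|<1,\ 1<\beta<2\}$. Its divergence is constant there by continuity, so it is an exponential plane. By uniform integrability, it remains to show that $\Lambda_{\nu_n}(0,\beta_1)$ is bounded for each $\beta_1>1/4$. Suppose it tends to infinity along a subsequence, and fix $\beta_2\in(1/4,\beta_1)$.

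Fix $|\theta|\le1$ and abbreviate

$$w(\beta)=\Lambda_{\nu_n}(\theta,\beta),\qquad\mu(\beta)=\int|y|^2d\pi_{\theta,\beta}=-2w'(\beta)/w(\beta).$$

Both functions are nonincreasing. Completing the square gives $w(\beta_2)\ge c\,\Lambda_{\nu_n}(0,\beta_1)\to\infty$.

A fixed ball $B_R$ has $\pi_{0,1}$-mass at least $1/2$. So $\pi_{\theta,\beta}(B_R)\ge c/w$ for $\beta\in[1/4,2]$, and in particular $w\ge c$. If $b$ is the mean of $\pi_{\theta,\beta}$, its total variance is at least $(c/w)(|b|-R)_+^2$. It follows that $\mu\le Cw(1+f)$. Hence there is $K=K(M_0,d)$ such that

$$\mu\ge Kw\quad\Longrightarrow\quad f\ge d+1\quad\Longrightarrow\quad F=1.$$

Put $\ell=\Lambda_\nu(\theta,1/4)+1$, which is finite. For large $n$ there is $\beta_*\in(\beta_2,2)$ with $w(\beta_*)=\ell$. Each fixed ball contributes at most $\ell-1+o(1)$ to $w(\beta_*)$. Therefore $\mu(\beta_*)\to\infty$.

If $\mu\ge Kw$ on all of $[1/4,\beta_*]$, then $\int wF\,d\beta\ge\beta_2-1/4$. Otherwise let $\beta'$ be the largest point below $\beta_*$ at which $\mu=Kw$. For large $n$, $w(\beta')\ge\mu(\beta_*)/K\ge2\ell$, and

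$$\int_{\beta'}^{\beta_*}wF\,d\beta=\int_{\beta'}^{\beta_*}\frac{-2w'}{\mu}\,d\beta\ge\frac{2(w(\beta')-\ell)}{Kw(\beta')}\ge\frac1K.$$

Fatou's lemma in $\theta$ now contradicts $\mathcal D\to0$. ∎

**Lemma 2.** *For each $M_0$ there are $\epsilon_0,\vartheta,C>0$ such that $M(u,r)\le M_0$ and $\mathcal D(u,r)\le\epsilon_0$ imply, at $(u,r)$,*

$$f\le d+\tfrac12,\qquad\|\Phi\|+\|\bar\nabla J\|\le C\,\mathcal D(u,r)^{\vartheta}.$$

*Proof.* Normalized exponential planes with $M\le M_0$ form a compact family. By Lemma 1, the following hold on $\{|\theta|\le1,\ 1/2\le\beta\le2\}$ if $\epsilon_0$ is small: $\log\Lambda_\nu$ has bounded $C^7$ norm, and $|f-k|<1/2$ for one $k\in\{0,\dots,d\}$. Thus $\|f-k\|_{L^2}^2\le C\mathcal D$ and $\|f\|_{C^5}\le C$. Interpolation gives $\|f-k\|_{C^4}\le C\mathcal D^{2\vartheta}$ for some $\vartheta>0$. Apply (3) and $\|\Phi\|^2\le f\operatorname{tr}[J(I-J)^2]$. ∎

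### A.4 Flatness at small scales

Let

$$E_N=\{x:\mathcal S[\sqrt F](x)\le N\}.$$

The first step replaces the Gaussian weight in (2) by the full noisy-prior density.

**Lemma 3.** *The function $G(r)=\int_{\operatorname{dist}(u,E_N)\le r}p_rF_r\,du$ satisfies $\int_0^1G\,dr/r<\infty$. For almost every $x\in E_N$ there is $\epsilon(r)\to0$ as $r\to0$ such that, for all $z\in\mathbb R^d$,*

$$\mathcal D(x+rz,r)\le\epsilon(r)\,(1+|z|)^{d+3}\,\frac{Z(x,r)}{Z(x+rz,r)}.\tag{8}$$

*Proof.* Put $H_r=\int_r^1F_\eta(U_\eta)\,d\eta/\eta$. Along every path,

$$\int_0^1\frac{F_r(U_r)}{(1+H_r)^2}\,\frac{dr}r\le1.$$

Let $\gamma_r(u)=(1+\mathbb E[H_r\mid U_r=u])^{-2}$. Taking expectations and applying Jensen's inequality gives

$$\int_0^1\!\!\int p_rF_r\gamma_r\,du\,\frac{dr}r\le1.\tag{9}$$

Given $U_r=x+rz$, the law of $U_\eta$ for $\eta>r$ is $\mathcal N(x+rz,(\eta^2-r^2)I)$. Its total variation distance from $\mathcal N(x,\eta^2I)$ is at most $C(1+|z|)r/\eta$. Since $0\le F\le1$, every $x\in E_N$ satisfies

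$$\mathbb E[H_r\mid U_r=x+rz]\le N+C(1+|z|),\qquad\gamma_r(x+rz)\ge c_N(1+|z|)^{-2}.$$

With (9), this proves the first claim.

Partitioning space into cubes of diameter $r/2$ shows that $\int(1+|u-x|/r)^{-d-1}p(B(x,r))^{-1}p(dx)\le C$. By (9) and Fubini, almost every $x\in E_N$ therefore satisfies

$$\int_0^1\!\!\int\frac{p_\eta(u)F_\eta(u)}{p(B(x,\eta))\,(1+|u-x|/\eta)^{d+3}}\,du\,\frac{d\eta}\eta<\infty.\tag{10}$$

Changing variables in the definition of $\mathcal D$ gives

$$Z(u,r)\,\mathcal D(u,r)\le C\int_{r/2}^{2r}\int_{B(u,4r)}p_\eta F_\eta\,du'\,\frac{d\eta}\eta.$$

Now (8) follows from the vanishing tail of (10) and $p(B(x,2r))\le CZ(x,r)$. ∎

Write $\sigma_L=(2\pi)^{-k/2}\mathcal H^k|_L$ for a $k$-dimensional linear subspace $L$.

**Lemma 4.** *For almost every $x\in E_N$ there is an integer $k$ such that $M(x,r)\to k$ and every limit of $\nu_{x,r}$ as $r\to0$ is some $\sigma_L$ with $\dim L=k$.*

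*Proof.* Fix $x$ satisfying (7) and (8), so that $\mathcal D(x,r)\to0$. Consider $r_n\to0$ with $M(x,r_n)$ bounded. By Lemma 1, we may assume convergence to an exponential plane with parameters $v,q$. At $(x,r_n)$ we then have $a\to v+q$ and $Ja\to v$.

*The slope $v$ is zero.* Suppose otherwise. At the fixed level $r=r_n$, follow the ascent $\dot z=a(x+rz)$ from $z(0)=0$. Along it,

$$\frac{d}{dt}\log Z=|a|^2,\qquad\dot a=Ja-a,\qquad\frac d{dt}(Ja)=(a\cdot\bar\nabla J)a-\Phi a.$$

Consider the maximal initial time interval on which $f\le d+1$ and $|Ja-v|\le|v|/2$. On it, the second equation bounds $|a|$ above, and $|a|\ge|v|/(2d+2)$. Hence, with constants independent of $n$,

$$M\le M_0,\qquad|z(t)|\le Ct,\qquad Z(x+rz(t),r)\ge e^{ct}Z(x,r).$$

By (8), $\mathcal D\le\epsilon(r_n)(1+Ct)^{d+3}e^{-ct}$ along the path. For large $n$, Lemma 2 gives $f\le d+1/2$ and bounds the total variation of $Ja$ by $C\epsilon(r_n)^\vartheta$. Neither constraint can become tight, so the interval is infinite. This contradicts $Z\le1$.

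*The offset $q$ is zero.* Because $v=0$, Lemma 1 gives

$$M(x,\lambda r_n)\to k+|q|^2/\lambda^2\qquad(0<\lambda<2),\tag{11}$$

together with the derivative in $\lambda$. Suppose $\limsup_{r\to0}M(x,r)>d+1$. By (7), there are $r_n\to0$ with $M(x,r_n)=d+1$ and $\partial_rM(x,r_n)\ge0$. In (11), the first condition forces $q\ne0$ and the second forces $q=0$.

Thus $\limsup M\le d+1$, and (11) applies along a subsequence of every sequence $r_n\to0$. Letting $\lambda\to0$ gives $q=0$. All limit points of the continuous function $M(x,\cdot)$ are now integers, so it converges. ∎

### A.5 From flatness to rectifiability

We prove that almost every point of $E_N$ lies in $\mathcal R$. By Egorov's theorem, it suffices to treat a compact set $E\subset E_N$ on which $M\to k$, $a\to0$, and $\mathcal D\to0$ uniformly, for one $k$. Lemma 1 then gives:

**(U)** For any $x_n\in E$ and $r_n\to0$, a subsequence of $\nu_{x_n,r_n}$ converges to some $\sigma_L$.

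Constants in this subsection may depend on $E$. Use (U), $r\partial_r\log Z=M$, and $Z\le1$. For $x\in E$, $r\le r_0$, and $R\ge1$, we obtain

$$Z(x,r)\asymp p(B(x,r)),\qquad Z(x,Rr)\le CR^{k+1/8}Z(x,r).\tag{12}$$

If $k=0$, then $E$ is finite. Otherwise there are points $x_n,x_n'\in E$ at distance $r_n\to0$, and (U) makes each of $p(B(x_n,r_n/2))$ and $p(B(x_n',r_n/2))$ negligible relative to the other. So only $k\ge1$ remains.

**Comparing planes.** This paragraph uses only (U) and (12), and it also holds for $k=0$. Flat measures near $\sigma_L$ have the form

$$\phi\mapsto(1+c)\int\phi(y+\ell(y))\,\sigma_L(dy),$$

with $c\in\mathbb R$ and an affine map $\ell:L\to L^\perp$ both small. Let $\|\cdot\|'_B$ be defined like $\|\cdot\|_B$, using test functions of $C^2$ norm at most one. If two such measures have parameter distance $t$, then

$$\|\sigma-\sigma'\|_{B_R}\le CR^{k+1}t\le C'R^{k+1}\|\sigma-\sigma'\|'_{B_1}\qquad(R\ge1).\tag{13}$$

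The first inequality is direct. The second follows from the inverse function theorem, since finitely many smooth test functions make the derivative $(c,\ell)\mapsto\int(c\phi+\ell\cdot\nabla\phi)\,d\sigma_L$ injective.

Put $\|\omega\|_*=\sup_{R\ge1}R^{-k-3/2}\|\omega\|_{B_R}$. A dyadic partition of unity gives

$$|\omega(\phi)|\le C\|\omega\|_*\sup_y\,(1+|y|)^{k+2}\big(|\phi|+|\nabla\phi|\big).\tag{14}$$

Taking infima over flat measures, define

$$\alpha(x,r)=\inf_\sigma\|\nu_{x,r}-\sigma\|_{B_1},\qquad A(x,r)=\inf_\sigma\|\nu_{x,r}-\sigma\|_* .$$

Then $\alpha_p^k\asymp\alpha\le A$, and $A\to0$ uniformly on $E$. For $r_0$ small enough,

$$A(x,r)\le C\sum_{i\ge0:\ 2^ir\le r_0}2^{-i/4}\alpha(x,2^ir)+Cr^{1/4}.\tag{15}$$

To see this, write $\alpha_i=\alpha(x,2^ir)$ and express its minimizer $\sigma_i$ in the coordinates of $\nu_{x,r}$. By (12), $\|\nu_{x,r}-\sigma_i\|_{B_{2^i}}\le C2^{i(k+9/8)}\alpha_i$. By (13), for $i<j$,

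$$\|\sigma_i-\sigma_{i+1}\|_{B_{2^j}}\le C2^{j(k+1)+i/8}(\alpha_i+\alpha_{i+1}).$$

Telescoping controls $\nu_{x,r}-\sigma_0$ at radii $R\le r_0/(2r)$. At larger radii, use $\|\nu_{x,r}-\sigma_0\|_{B_R}\le CR^{k+9/8}$.

**Linearization.** Call an $r/4$-separated subset of $E$ an *$r$-net*. For $0<\lambda<1/10$, define

$$\delta(x,r)^2=\int_{B_1}F_r(x+rz)\,dz,\qquad\tau(x,r)^2=\frac{p\{y\in B(x,3r):\operatorname{dist}(y,E)\ge\lambda r/8\}}{Z(x,r)},$$

$$\bar\alpha(x,r)^2=\sup_{\mathcal Y}\sum_{y\in\mathcal Y}\frac{Z(y,\lambda r)}{Z(x,r)}\,\alpha(y,\lambda r)^2,$$

where $\mathcal Y$ ranges over $\lambda r$-nets contained in $B(x,3r)$. The next proof follows the blow-up strategy of minimal-surface regularity theory (Allard, 1972).

**Lemma 5.** *There is $C_1$, independent of $\lambda$, such that for $x\in E$ and $r\le r_\lambda$,*

$$\alpha\le C_\lambda(\delta+\tau)+\lambda A+C_1\lambda\bar\alpha\qquad\text{at }(x,r).$$

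*Proof.* Suppose the inequality fails at $(x_n,r_n)$ with $C_\lambda=n$ and $r_n\to0$. Then $A_n>0$ and $\delta_n+\tau_n=o(A_n)$. Choose flat measures $\sigma_n$ such that $\omega_n=(\nu_n-\sigma_n)/A_n$ has $\|\omega_n\|_*\le2$. After rotating and passing to a subsequence, $\nu_n$ and $\sigma_n$ tend to $\sigma_L$, and $\sigma_n$ lies on $q_n+L$ with $q_n\to0$. By (14), we may also assume that $\omega_n$ converges to a tempered distribution $\omega$ obeying the same bounds. By Arzelà–Ascoli, the convergence holds in $\|\cdot\|'_{B_4}$.

*Step 1: the transform of $\omega$ is harmonic.* At $\beta=1$, let $w_n=\Lambda_{\omega_n}/\Lambda_{\sigma_n}$. Then $f_n-k=\Delta\log(1+A_nw_n)$. Moreover, $w_n$ converges locally, with all derivatives, to the entire function

$$w(\theta)=e^{-|P\theta|^2/2}\,\omega\big(e^{\theta\cdot y-|y|^2/2}\big).$$

Since $\delta_n=o(A_n)$, we get $\Delta w=0$ on $B_1$, and hence everywhere.

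*Step 2: $\omega$ is a variation of flat measures.* For $b\perp L$, the measure $(b\cdot(y-q_n))^2\omega_n$ is nonnegative. Its limit $(b\cdot y)^2\omega$ is therefore a nonnegative measure, so $w$ is convex in $Q\theta$. By (14), $w$ and its normal gradient grow at most polynomially on $L$. Convexity then gives $w\ge-C(1+|\theta|)^C$. By the one-sided Liouville theorem, $w$ is a polynomial.

On $L^\perp$, the polynomial $\partial_b^2w$ is the Laplace transform of the nonnegative measure $e^{-|y|^2/2}(b\cdot y)^2\omega$. Mass off $L$ would cause exponential growth, so this measure is carried by $L$. It also has no mass on $L$: cutting $(b\cdot y)^2$ off at distance $t$ from $L$ leaves a function with Lipschitz constant $O(t)$. Hence $w$ is affine in $Q\theta$.

Gaussian convolution is a bijection on polynomials, and the Laplace transform is injective. It follows that

$$\omega(\phi)=\int\big(c(y)\phi+\ell(y)\cdot\nabla\phi\big)\,d\sigma_L$$

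for polynomials $c:L\to\mathbb R$ and $\ell:L\to L^\perp$. Test with $R\phi(y/R)$, first for $\phi$ with zero normal derivative on $L$ and then for $\phi$ vanishing on $L$. The growth bound $CR^{k+3/2}$ forces $c$ to be constant and $\ell$ to be affine. Adding $A_n(c,\ell)$ to the parameters of $\sigma_n$ gives flat measures $\sigma_n'$ with

$$\|\nu_n-\sigma_n'\|'_{B_4}=o(A_n).\tag{16}$$

*Step 3: Lipschitz test functions.* Take a maximal $\lambda r_n$-net in $B(x_n,3r_n)$, and let $y_i$ be its rescaled points. By (12), each ball of fixed radius about $y_i$ has $\nu_n$-mass bounded below. Hence the $y_i$ approach $L$.

Conversely, for large $n$ every point of $L\cap B_2$ is within $\lambda/4$ of the rescaled $E$. Otherwise a ball of radius $\lambda/8$ centered on $L$ would contradict $\tau_n\to0$. We can therefore choose nonnegative $C/\lambda$-Lipschitz functions $\chi_i$, supported in $B^i=B(y_i,\lambda)$, whose sum is at most one everywhere and equals one within distance $\lambda/4$ of $L\cap B_2$.

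Let $\phi$ be 1-Lipschitz and supported in $B_1$. Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is its mollification at scale $\lambda$. Then $|\phi_1|\le\lambda$ and $\operatorname{Lip}\phi_1\le2$. We apply $\nu_n-\sigma_n'$ to three kinds of terms, with estimates uniform in $\phi$.

- The term $\phi_0$ contributes $o(A_n)$ by (16).
- The term $\phi_1(1-\sum_i\chi_i)$ is dominated by a fixed nonnegative smooth function that is supported in $B_4$ and vanishes near $L$. Since $\sigma_n'$ gives that function no mass, (16) again gives $o(A_n)$.
- Each $\phi_1\chi_i$ is $C$-Lipschitz. Let $Z_i,\alpha_i$ be the values of $Z,\alpha$ at the $i$th net point and scale $\lambda r_n$. In the present coordinates, the minimizer $\sigma^i$ satisfies $\|\nu_n-\sigma^i\|_{B^i}=t_i:=\lambda\alpha_iZ_i/Z(x_n,r_n)$. Applying (13), rescaled to $B^i$, and then (16) gives $\|\sigma^i-\sigma_n'\|_{B^i}\le Ct_i+o(A_n)$.

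The number of balls is bounded for fixed $\lambda$. Bounded overlap and (12) give $\sum_iZ_i\le CZ(x_n,r_n)$, so $\sum_it_i\le C\lambda\bar\alpha_n$. Thus $\alpha_n\le C_1\lambda\bar\alpha_n+o(A_n)$ with $C_1$ independent of $\lambda$. This is a contradiction. ∎

**Summation.** By Lemma 3, choose $r_*\in(r_0/2,r_0]$ such that the radii $\varrho_j=2^{-j}r_*$ satisfy $\sum_jG(\varrho_j)<\infty$. Let $\lambda=2^{-m}$ and

$$S_j=\sup_{\varrho_j\text{-nets }\mathcal Y}\ \sum_{x\in\mathcal Y}Z(x,\varrho_j)\,\alpha(x,\varrho_j)^2.$$

The sequence $S_j$ is bounded. On any $\varrho_j$-net, bounded overlap and (12) give

$$\sum Z\delta^2\le CG(\varrho_j),\qquad\sum Z\tau^2\le C\,p\{\lambda\varrho_j/8\le\operatorname{dist}(\cdot,E)\le3\varrho_j\},\qquad\sum Z\bar\alpha^2\le CS_{j+m}.$$

The first two right sides are summable in $j$. For the third inequality, split the net into boundedly many $7\varrho_j$-separated families.

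Also $\sum Z(x,\varrho_j)\alpha(x,\varrho_{j-i})^2\le CS_{j-i}$ for $0\le i\le j$. To see this, extract a $\varrho_{j-i}$-net greedily in decreasing order of $\alpha(\cdot,\varrho_{j-i})$. The points discarded in favor of $x'$ have total weight at most $CZ(x',\varrho_{j-i})$.

Lemma 5 and (15) now give, for all large $j$,

$$S_j\le\epsilon_j+C\lambda^2\Big(S_{j+m}+\sum_{i=0}^j2^{-i/4}S_{j-i}\Big),\qquad\sum_j\epsilon_j<\infty,$$

with $C$ independent of $\lambda$. Sum over $j\le n$, take $\lambda$ small, and absorb the last term. The finitely many boundary terms are bounded, so $\sum_jS_j<\infty$.

Partition $E$ by a grid of cubes of diameter $\varrho_j/2$ and choose a near-maximizer of $\alpha$ in each. These points split into boundedly many nets, so $\int_E\alpha(x,\varrho_j)^2\,p(dx)\le CS_j$. Since $\alpha(x,r)\le C\alpha(x,\varrho_j)$ for $\varrho_{j+1}\le r\le\varrho_j$, we conclude that $\int_0^1\alpha_p^k(x,r)^2dr/r<\infty$ almost everywhere on $E$. Doubling holds by (12). By (ATT), $p|_E$ is $k$-rectifiable.

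### A.6 Errors at rectifiable points

**Lemma 6.** *Let $0\le G_r\le1$ be measurable. If $\int_0^1\mathbb EG_r(x+re)\,dr/r$ is finite, then $\int_0^1G_r(x+\xi_{r^2})\,dr/r$ is almost surely finite. Otherwise it is almost surely infinite.*

*Proof.* For $r'<r$, the standardized Gaussians have correlation $r'/r$. Expanding in Hermite polynomials bounds the covariance of the two integrands by $(r'/2r)(\mathbb EG_r+\mathbb EG_{r'})$. The integral over $[t,1]$ therefore has variance at most twice its mean. Apply Chebyshev's inequality as $t\to0$. ∎

**Lemma 7.** *For almost every $x\in\mathcal R_k$, $\mathcal S[\,\|\Phi\|+|f-k|+\mathrm{err}_1](x)<\infty$.*

*Proof.* Replacing $p$ by $p\otimes\delta_0$ changes none of these errors, so assume $k<d$. Fix a small $\varepsilon=\varepsilon(d)$. Up to a null set, $\mathcal R_k$ is covered by countably many entire $\varepsilon$-Lipschitz graphs, which are points if $k=0$. Fix one such graph $\Gamma$, and let $Q_0$ project orthogonally to its base plane.

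At almost every $x\in\Gamma\cap\mathcal R_k$, (U) and (12) hold with $E=\{x\}$, and $Z(x,r)\asymp r^k$. Furthermore $\int_0^1\alpha^2dr/r<\infty$. For $k\ge1$, this is (T). For $k=0$, it follows from $\alpha\le Cr^{-1}\int_{B(x,r)}|y-x|\,p(dy)$ and Fubini. By (15),

$$\int_0^{r_0}A(x,r)^2\,\frac{dr}r<\infty.\tag{17}$$

*Step 1: mass near the graph.* Let $\chi$ be a Lipschitz cutoff that equals one where $|Q_0y|\le2\varepsilon(1+|y|)$ and zero where $|Q_0y|\ge3\varepsilon(1+|y|)$. Write $\nu=\nu_{x,r}$, and choose a flat $\sigma$ on $q+L$, $q\perp L$, with $\|\nu-\sigma\|_*\le2A$. For small $r$, this plane lies in $\{\chi=1\}$. Its tilt at $(z,1)$ is $\gamma_z=\mathcal N(q+Pz,P)$. Define

$$\mathcal E(z)=\sup\big\{|\pi_{z,1}(\phi)-\gamma_z(\phi)|:\ |\phi(y)|+|\nabla\phi(y)|\le(1+|y-q-Pz|)^2\big\}.$$

When $\mathcal E\le1$, the difference of means, $\|J-P\|$, and $W_1(\pi_{z,1},\gamma_z)$ are all $O(\mathcal E)$. So are the three errors in the lemma. It therefore suffices to bound $\mathcal E$.

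On the support of $\chi$, $|Qy|\le C\varepsilon(1+|y|)$. Consequently,

$$z\cdot y-\tfrac12|y|^2-\tfrac12|Pz|^2-q\cdot z\le-\tfrac14(|y|-|Pz|)^2+C\varepsilon(1+|z|^2).$$

Let $\tilde\phi$ be either $1$ or $\phi-\gamma_z(\phi)$. For small enough $\varepsilon$, (14) gives

$$\big|(\nu-\sigma)\big(\chi\tilde\phi\,e^{z\cdot y-|y|^2/2}\big)\big|\le t(z)\,\Lambda_\sigma(z,1),\qquad t(z)=CA(x,r)\,e^{|z|^2/8}.$$

If $t\le1/2$, the choice $\tilde\phi=1$ shows that $\Lambda_\nu(z,1)\ge\Lambda_\sigma(z,1)/2$. It follows that

$$\mathcal E(z)\wedge1\le Ct(z)+C\int(1-\chi)(1+|y|^2+|z|^2)\,d\pi_{z,1}.$$

The first term is handled by (17), since $\mathbb E\,t(e)^2\le CA^2$.

Where $\chi<1$, the distance from $y$ to the rescaled graph is at least $\varepsilon(1+|y|)/2$. Write $\rho=\operatorname{dist}(X,\Gamma)/r$ and $\zeta=|X-U_r|/r$. The second term is then at most $CV_r(x+rz)$, where

$$V_r(u)=\mathbb E\big[(\rho^2+\zeta^2)\mathbf 1\{\rho\ge\varepsilon/2\}\mid U_r=u\big].$$

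By Lemma 6, it remains to prove that $\int_0^1(V_r(U_r)^2\wedge1)\,dr/r<\infty$ almost surely on $\{X\in\Gamma\cap\mathcal R_k\}$.

*Step 2: reduction to one shell.* The part of $V_r(U_r)$ with $\zeta\ge\rho/4$ has expected integral at most $17\,\mathbb E[|e|^2\log_+(8|e|/\varepsilon)]$, which is finite.

If $\zeta<\rho/4$, then $\operatorname{dist}(X,\Gamma)$ is between $4/5$ and $4/3$ times $\operatorname{dist}(u,\Gamma)$. At most two dyadic shells therefore contribute at each $u$. Let $p^i$ be the restriction of $p$ to $\{2^i\le\operatorname{dist}(\cdot,\Gamma)<2^{i+1}\}$, and let $\varsigma=\mathcal H^k|_\Gamma$. Denote Gaussian convolution at level $r$ by a subscript, and set

$$\rho_i=2^i/r,\qquad V^i_r=\rho_i^2\,p^i_r/\varsigma_r.$$

The remaining part of $V_r$ is at most $C(\varsigma_r/p_r)\sup_{i:\rho_i\ge\varepsilon/4}V_r^i$.

Given $U_1$, the ratio $\varsigma_r(U_r)/p_r(U_r)$ is a nonnegative martingale as $r$ decreases. It is therefore almost surely bounded. Since $p|_{\Gamma\cap\mathcal R_k}\ll\varsigma$, it suffices to prove

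$$\int_{\rho_i\ge\varepsilon/4}\int\varsigma_r\,\big((V^i_r)^2\wedge1\big)\,du\,\frac{dr}r\le C\,p^i(\mathbb R^d)\tag{18}$$

and sum over $i$.

*Step 3: an occupation bound.* Draw $X$ from $p^i$, normalized, and set $s=-2\log r$ and $Y_s=\log V^i_r(U_r)$. The left side of (18) equals

$$\tfrac12\,p^i(\mathbb R^d)\ \mathbb E\int_{\rho_i\ge\varepsilon/4}\rho_i^2e^{-|Y_s|}\,ds.$$

Let $m^i$ and $m^\varsigma$ be the denoisers of $p^i$ and $\varsigma$, and put $b=(m^i-m^\varsigma)(U_r)/r$. Itô's formula along the reverse process gives

$$dY_s=(1+\tfrac12|b|^2)\,ds+b\cdot dW_s.$$

Define $\Psi$ by $\Psi(-\infty)=0$ and $\Psi'(y)=e^{-y}\int_{-\infty}^ye^{t-|t|}dt$. Then $0\le\Psi\le2$, $\Psi'\ge0$, and $\Psi'+\Psi''=e^{-|y|}$. Applying Itô's formula to $\Psi(Y_s)$, with localization, yields

$$\mathbb E\int|b|^2e^{-|Y_s|}\,ds\le4.\tag{19}$$

It remains to compare $|b|$ with $\rho_i$. Put $h=\operatorname{dist}(u,\Gamma)$. The conditional law of $\varsigma$ at $u$ satisfies $\mathbb E|y-u|\le C(h+r)$, with $C$ independent of $\varepsilon\le1$. Indeed, its normalizer is at least $cr^ke^{-(h+r)^2/2r^2}$. For $|y-u|\ge2(h+r)$, the kernel is at most $e^{-(h+r)^2/r^2}e^{-|y-u|^2/4r^2}$, and $\varsigma(B(u,t))\le Ct^k$.

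Let $y_0\in\Gamma$ have the same base coordinate as $u$. Then $|Q_0(y_0-u)|\ge h$, while $|Q_0(y-y_0)|\le\varepsilon|y-u|$ for $y\in\Gamma$. For small $\varepsilon$, this gives $|m^\varsigma(u)-u|\ge h/2-r$. Hence

$$|b|\ge\tfrac12\rho_i-1-\zeta-|m^i(U_r)-U_r|/r.$$

The last two terms have bounded fourth moments, so $\mathbb P(|b|<\rho_i/4)\le C\rho_i^{-4}$. This event contributes at most $C\int_{\rho_i\ge\varepsilon/4}\rho_i^{-2}ds\le C$. Its complement is controlled by (19). This proves (18). ∎

### A.7 Proof of Theorem 2

Lemma 7 shows that (a) implies (b), (c) with $\kappa=k$ on $\mathcal R_k$, and the bound on $\mathrm{err}_1$. At most one $\kappa$ can satisfy (c), because $\int_0^1d\eta/\eta=\infty$.

Suppose (b) holds. Every real $t$ satisfies $\operatorname{dist}(t,\{0,1\})\le2|t(1-t)|$. Applying this to the eigenvalues of $J$ gives $F\le4d\,(\|\Phi\|^2\wedge1)$. Hence $x\in E_N$ for some $N$.

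Suppose (c) and (7) hold. Choose $r_n\to0$ with $M(x,r_n)$ bounded, and take a limit $\nu$ of $\nu_{x,r_n}$. The tail of the integral in (c) tends to zero, so the divergence of $\nu$ equals $\kappa$ on $\{|\theta|<1,\ 1<\beta<2\}$. By Appendix A.1, $\kappa\in\{0,\dots,d\}$. Therefore $F\le(f-\kappa)^2\wedge1$, and again $x\in E_N$ for some $N$.

Appendix A.5 shows that almost every point of each $E_N$ lies in $\mathcal R$. Thus each of (b) and (c) implies (a). The single-path statement is Lemma 6. ∎
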